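# Room to Spare! Complete EF1 Reviewer Assignments under Nested Quotas with Sublinear Spare Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that spare reviewing capacity guarantees reviewer assignments that are both complete and envy-free up to one reviewer (EF1). Each of $n$ papers needs a panel of $k$ distinct reviewers, and affinities are arbitrary monotone set functions. The same rules govern every panel, so there are no conflicts of interest.

Under nested upper quotas, such as limits per department and per institution, a complete EF1 assignment exists whenever the reviewers could fill $n+Kn^{2/3}$ panels, where $K$ is an absolute constant. It also suffices that they could fill $q$ panels for a prime $q\ge n+4k$. Under an arbitrary matroid rule, every feasible instance with capacities at most $u\le n^{0.95}$ has a complete EF1 assignment once capacities are raised by $O(\sqrt u)$, independently of $k$. For the wider class of swap-connected rules, the worst-case requirement is $(2+o(1))n$ panels, and exactly $2n-1$ when $n$ is prime.

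Our main technique applies iterated rounding to a whole symmetric family of fractional assignments at once. It proves existence and does not give an efficient algorithm.

## 1. Introduction

A conference must give every submission a full set of reviewers. It must respect reviewer loads, and it often imposes diversity rules, such as a limit of one reviewer per institution. It should also avoid serving some papers far better than others.

Payan and Zick (2022) proposed measuring this last goal by *envy*. An assignment is EF1 if no paper prefers another paper's reviewers to its own once one of those reviewers is ignored. Their picking sequences accommodate many constraints, and they maintain EF1 by refusing picks that would break it.

The price is that the sequences can stop early. Payan and Zick prove completion only when there are at least $kn$ reviewers and no additional constraints. If each reviewer accepts six papers, that is six times the capacity the conference will use. They also report a large conference on which their deployed algorithm did not finish. Their fallback restores completeness by giving up the EF1 guarantee.

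Vacancies cannot simply be filled afterwards. Suppose two papers each need two reviewers. Both value $b$ and $d$ at $1$ and value $a$ and $c$ at $0$. Each reviewer accepts one paper, and $a$ and $d$ share an institution. The partial assignment $(\{a\},\{b\})$ is EF1, but its only completion $(\{a,c\},\{b,d\})$ is not.

Organizers usually recruit somewhat more capacity than they need. We therefore ask: *how much spare capacity guarantees an assignment that is both complete and EF1?*

### 1.1 Our Contributions

We measure capacity by the number of valid panels that the reviewers could fill. All results assume that every paper needs $k$ reviewers and is subject to the same rules. They allow different, arbitrary monotone affinities for different papers. This includes topic coverage (Kou et al., 2015) and complementary expertise.

| Rule for panels | Sufficient for a complete EF1 assignment | Result |
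|---|---|---|
| Nested quotas | Capacity for $q$ panels, with $q\ge n+4k$ prime | Theorem 5.1 |
| Nested quotas | Capacity for $n+Kn^{2/3}$ panels | Theorem 5.2 |
| Any matroid | Capacity for $n$ panels, plus $O(\sqrt u+un^{-0.475})$ extra papers per reviewer, where $u$ is the largest capacity | Theorem 6.1 |
| Swap-connected | Capacity for $n+q-1$ panels, with $q\ge n$ prime | Theorem 6.2 |

Our main result is Theorem 5.2. Under nested quotas, a vanishing fraction of spare capacity suffices, whatever the panel size and the depth of the nesting. Some structure is needed for this, since swap-connected rules can require capacity for $2n-1$ panels (Proposition 6.1).

For small panels the bounds are modest. The CVPR instance used by Payan and Zick has $n=2623$, $k=3$, and capacity for $2746$ panels. The number $2647$ is prime. Theorem 5.1 therefore applies under any nested quotas that leave room for just $24$ spare panels.

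### 1.2 Related work

Standard assignment systems optimize total affinity (Charlin & Zemel, 2013) or protect the worst-off paper (Kobren et al., 2019; Stelmakh et al., 2019). They do not guarantee EF1.

Without spare capacity, our problem is the open question of EF1 allocation under a matroid constraint. For additive valuations, Biswas and Barman (2018) solve partition matroids. Cookson and Shah (2026) solve laminar matroids, which are our nested quotas, for three agents, and they leave four agents open. Bérczi et al. (2026) solve all matroids when the additive valuations are identical. Cookson and Shah also treat gammoids and graphic matroids whose goods fit into about $n/2$ feasible bundles. There, bundles need not be full.

The Biswas–Barman algorithm applies to additive affinities if the reviewers can be split into $k$ groups, each of capacity at least $n$, so that any choice of one per group is a valid panel. Under quotas, this can require almost twice the capacity. If $2k-1$ institutions each offer $n-1$ reviews and have quota one, no such split exists.

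For non-additive valuations, the closest work is by Cookson, de Raaij, Dupré la Tour, and Shah (2026). They obtain EF1 with balanced bundle sizes for a prime-power number of agents with monotone valuations. They also leave one position per bundle open and fill it at the end. Our Theorem 6.2 adapts their idea of letting an agent choose from a reserved set of items.

Market mechanisms give EF1 for general preferences if capacities may be exceeded (Budish, 2011). Nguyen et al. (2025) bound the excess by $k-1$ per good and also obtain efficiency, in a model where an agent may receive nothing. Our excess does not depend on $k$, but we do not obtain efficiency.

We combine four known techniques:

- iterated rounding (Beck & Fiala, 1981; Király et al., 2012);
- the constraint method of Blagojević, Frick, and Ziegler (2014);
- equivariant demand functions, as in Jojić et al. (2021);
- classes smaller than a prime, as in the colored Tverberg theorem of Blagojević, Matschke, and Ziegler (2015).

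The new step is to perform the rounding continuously over a high-dimensional family. Dummy panels then compensate for the capacity constraints that the rounding cannot drop.

## 2. Preliminaries

There are $n\ge2$ papers, indexed by $[n]$, and a finite set $R$ of reviewers. Reviewer $r$ has a positive integer capacity $u_r$. Paper $i$ has an affinity function $v_i:2^R\to\mathbb R$ that is *monotone*: $v_i(X)\le v_i(Y)$ whenever $X\subseteq Y$.

A *rule* is a nonempty family $\mathcal F$ of $k$-element subsets of $R$, called *panels*. The reviewers *support* $N$ panels if some list of $N$ panels uses each reviewer $r$ at most $u_r$ times. A *complete assignment* is such a list $(A_1,\dots,A_n)$ of length $n$. It is *EF$c$* if, for all papers $i,i'$, some $X\subseteq A_{i'}$ with $|X|\le c$ satisfies $v_i(A_i)\ge v_i(A_{i'}\setminus X)$.

We consider three increasingly general kinds of rules.

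- **Nested quotas.** We are given a laminar family of subsets of $R$, meaning that any two are disjoint or nested. Each has an upper quota. The panels are the $k$-sets obeying all quotas.
- **Matroid rules.** The panels are the bases of a matroid.
- **Swap-connected rules.** Any panel $B$ can be turned into any panel $B'$ by replacing one reviewer at a time, passing only through panels inside $B\cup B'$.

For $z\in[0,1]^R$, let $V_i(z)$ be the expected value of $v_i$ on a random set that contains each $r$ independently with probability $z_r$. The function $V_i$ is continuous. By monotonicity,
$$\mathbf 1_{A\setminus X}\le z\le \mathbf 1_A\quad\Longrightarrow\quad v_i(A\setminus X)\le V_i(z)\le v_i(A).\tag{1}$$

For a matroid $M$, let $P(M)$ be the convex hull of the indicator vectors of its bases. We use three known facts.

- **(F1)** Every edge of $P(M)$ is parallel to a difference of two unit vectors (Gelfand et al., 1987).
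- **(F2)** Suppose $x_1,\dots,x_q\in P(M)$ and $\sum_jx_j\le g$ for an integer vector $g$. Then $(x_1,\dots,x_q)$ is a convex combination of tuples of bases that obey the same bound. This is a case of the matroid intersection theorem (Edmonds, 1970).
- **(F3)** For $y\ge1$, there is a prime between $y$ and $y+O(y^{0.525})$ (Baker et al., 2001).

## 3. Finding Envy-Free Points in Symmetric Families

We will build $q$ panels, where $q\ge n$ is prime, and give $n$ of them to papers. We index the panels by *slots* $j\in\mathbb Z_q$. The group $\mathbb Z_q$ acts by shifting slots, and a continuous map is *equivariant* if it commutes with the action.

A compact metric $\mathbb Z_q$-space has *index at least $D$* if it has no equivariant map to a finite simplicial complex of dimension less than $D$ on which $\mathbb Z_q$ acts freely and simplicially. The following variant of Dold's (1983) theorem is proved in Appendix A.

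**Lemma 3.1.** *Let $D\ge1$, and let $S$ be a finite, free, $(D-1)$-connected $\mathbb Z_q$-CW complex. Let $Z$ be a compact metric space with commuting actions of $\mathbb Z_q$ and a finite group $\Gamma$, where $q\nmid|\Gamma|$. If $Z/\Gamma$ is equivariantly homeomorphic to $S$, then $Z$ has index at least $D$.*

In the next lemma, $U_{ij}$ is the value of slot $j$ to paper $i$. The function $\varphi_j$ measures a defect of slot $j$ that we wish to eliminate.

**Lemma 3.2.** *Let $0\le b\le q-1$, and let $Z$ have index at least $n+b-1$. Let $U_1,\dots,U_n:Z\to\mathbb R^{\mathbb Z_q}$ and $\varphi:Z\to\mathbb R_{\ge0}^{\mathbb Z_q}$ be equivariant. Suppose $\varphi$ has at most $b$ positive entries at every point. Then there is a point at which $\varphi=0$ and some injection $\pi:[n]\to\mathbb Z_q$ satisfies $U_{i\pi(i)}=\max_jU_{ij}$ for all $i$.*

*Proof.* For $\delta>0$, define
$$a_{ij}=\max\Big\{0,\;U_{ij}-\max_lU_{il}+\delta\Big\},\qquad d_{ij}=\frac{a_{ij}}{\sum_la_{il}},\qquad \psi_j=\max\Big\{0,\;\sum_id_{ij}-1\Big\}.$$
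The demands $d_{ij}$ sum to $n$, so $\psi$ has at most $n-1$ positive entries.

Suppose $(\varphi,\psi)$ never vanishes. Scale it to have sum one. This gives an equivariant map to the complex on two copies of $\mathbb Z_q$ whose simplices use at most $b$ vertices of the first copy and at most $n-1$ of the second. The complex has dimension $n+b-2$. The action on it is free, because $q$ is prime and no simplex contains a whole copy. This contradicts the index assumption.

Thus $\varphi=\psi=0$ at some point. There, the matrix $(d_{ij})$ has row sums one and column sums at most one. Hall's theorem gives an injection $\pi$ with every $d_{i\pi(i)}>0$, so that $U_{i\pi(i)}>\max_jU_{ij}-\delta$. Now let $\delta\to0$ along a sequence on which $\pi$ is constant and the points converge. $\square$

## 4. Complete and Fair Assignment by Rounding Families

We first consider instances in which reviewers come in classes that the rule treats alike. Affinities may vary freely within a class.

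Fix a prime $q\ge n$. A *class instance* has a matroid $M$ of rank $k$ on a set $T$, and a partition of the reviewers into classes $R_t$ for $t\in T$. A panel consists of one reviewer from each class in a base of $M$. Class $t$ has total capacity $g_t$ and is of one of two types:

- a *single* class has one reviewer, of capacity $g_t$;
- a *shared* class has $g_t<q$ reviewers, each of capacity one.

**Theorem 4.1.** *Consider a class instance, a point $\bar x\in P(M)$, and an integer $c\ge1$. A complete EF$c$ assignment exists under either of the following conditions.*

*(a) We have $g_t\ge q\bar x_t$ for all $t$, and $|T|\le cq-n+1$.*

*(b) For some integer $\Delta\ge1$, we have $g_t\ge q\bar x_t+\Delta$ for all $t$, and*
$$(c+1)\,q\,\frac{\Delta}{\Delta+2}>q+n-2.\tag{2}$$

For $c=1$ and $q>n$, inequality (2) holds whenever $\Delta\ge4q/(q-n)$, since its left side is $2q-4q/(\Delta+2)$. For $c=2$, it holds with $\Delta=4$.

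The proof builds a large family of fractional assignments, in each of which *some* slot is almost integral. Lemma 3.2 then finds an envy-free member in which *every* slot is almost integral. We measure integrality by the dimension of a face.

**Lemma 4.1.** *On a $d$-dimensional face of $P(M)$, at most $2d$ coordinates are non-constant, and at least $k-d$ coordinates are identically one.*

*Proof.* Fix a vertex $\mathbf 1_B$ of the face, and choose $d$ edges at this vertex whose directions span the face. By (F1), each edge changes one coordinate in $B$ and one outside $B$. All other coordinates are constant. $\square$

Set $D=q+n-2$. Let $S$ be the join of $D+1$ copies of the discrete space $\mathbb Z_q$. It is a free $\mathbb Z_q$-complex that is $D$-dimensional and $(D-1)$-connected.

**Lemma 4.2.** *Under (a) or (b), there is an equivariant map $x:S\to P(M)^q$ such that, for every $s\in S$:*

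1. *$\sum_jx_{jt}(s)\le g_t$ for every class $t$;*
2. *some $x_j(s)$ lies in a face of $P(M)$ of dimension at most $c$.*

*Proof.* Let $\Pi=P(M)^q$. Call a class $t$ *critical* on a face $\Phi$ of $\Pi$ if more than $g_t$ of the coordinates $x_{jt}$ are not identically zero on $\Phi$. Define
$$Q(\Phi)=\Big\{x\in\Phi:\ \sum_jx_{jt}=q\bar x_t\text{ for every $t$ critical on }\Phi\Big\},\qquad \Omega=\bigcup_\Phi Q(\Phi).$$
The compact set $\Omega$ is invariant under shifts and contains $(\bar x,\dots,\bar x)$. All its points satisfy property 1. Indeed, a critical class has load $q\bar x_t\le g_t$, and any other class has at most $g_t$ nonzero coordinates.

*The cells of $\Omega$.* A class that is critical on a face is critical on every larger face. Hence the points of $\Omega$ in the relative interior of $\Phi$ all belong to $Q(\Phi)$. Call $\Phi$ *live* if such points exist. The polytope $Q(\Phi)$ is the intersection of $\Phi$ with an affine subspace. For live $\Phi$, these points therefore form exactly the relative interior of $Q(\Phi)$.

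Let $\Omega_d$ be the part of $\Omega$ lying in faces of $\Pi$ of dimension at most $d$. Then $\Omega_d$ is obtained from $\Omega_{d-1}$ by attaching the cells $Q(\Phi)$ along their boundaries, one for each live face $\Phi$ of dimension $d$.

*These cells have dimension greater than $D$ when $d\ge(c+1)q$.* The dimension of $Q(\Phi)$ is at least $d$ minus the number of critical classes. Under (a), this is at least $(c+1)q-|T|>D$.

Under (b), take a point in the relative interior of $Q(\Phi)$ and a critical class $t$. At least $g_t+1$ of the coordinates $x_{jt}$ are positive, and their sum is at most $g_t-\Delta$. Some of them are therefore fractional, so at most $g_t-\Delta-1$ equal one. It follows that at least $\Delta+2$ are fractional.

Fractional coordinates are non-constant on $\Phi$, since its vertices are integral. The face $\Phi$ is a product of faces of $P(M)$, so Lemma 4.1 allows at most $2d$ such coordinates in total. Thus at most $2d/(\Delta+2)$ classes are critical. By (2),
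$$\dim Q(\Phi)\ge\frac{d\Delta}{\Delta+2}>D.$$

*Rounding.* Start with the constant map from $S$ to $(\bar x,\dots,\bar x)$, which is equivariant. Suppose we have an equivariant map $S\to\Omega_d$ with $d\ge(c+1)q$. We deform it into $\Omega_{d-1}$.

The attached cells have dimension greater than $D$, so the pair $(\Omega_d,\Omega_{d-1})$ is $D$-connected (Hatcher, 2002, Section 4.1). This means that a map from a disk of dimension at most $D$, with boundary in $\Omega_{d-1}$, can be deformed into $\Omega_{d-1}$ while fixing its boundary. Process the simplices of $S$ by increasing dimension. In each dimension, deform one simplex from each orbit and extend the homotopy to the larger simplices, again treating one from each orbit. Shifting determines the homotopy on the remaining simplices, without conflict because the action on $S$ is free.

Repeating this step gives an equivariant map into $\Omega_{(c+1)q-1}$. Each image point lies in a product of $q$ faces whose dimensions sum to less than $(c+1)q$. One of these faces has dimension at most $c$. $\square$

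*Proof of Theorem 4.1.* Take the map $x$ from Lemma 4.2. Let $\eta=1/(q|T|)$ and
$$\sigma(y)=\max\{0,\;1-(1-y)/\eta\}.$$
Say that slot $j$ *holds* class $t$ at $s$ if $\sigma(x_{jt}(s))>0$, that is, if $x_{jt}(s)>1-\eta$.

*Held classes can be completed.* By (F2), $x(s)$ is the mean of a random tuple of bases that uses each $t$ at most $g_t$ times. A given held class is missing from its slot with probability less than $\eta$. By a union bound, there are bases $(C_j)_{j\in\mathbb Z_q}$, using each $t$ at most $g_t$ times, such that $C_j$ contains every class held by $j$.

*Choosing reviewers within classes.* Let $Z$ consist of the pairs $(s,z)$, with $s\in S$ and $z=(z_j)_{j\in\mathbb Z_q}\in([0,1]^R)^q$, that satisfy the following conditions:

- each $z_j$ has at most one nonzero entry in each class $R_t$;
- $\sum_{r\in R_t}z_{jr}=\sigma(x_{jt}(s))$ for all $j$ and $t$;
- each reviewer in a shared class has a nonzero entry in at most one $z_j$.

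These conditions are closed, so $Z$ is compact. A point of $Z$ above $s$ amounts to a choice, in each shared class, of distinct reviewers for the slots holding that class. Such a choice exists because class $t$ has at most $g_t$ holders.

Let $\Gamma=\prod_t\operatorname{Sym}(R_t)$ permute reviewers within classes. Its action commutes with shifts and is transitive on the points above each $s$. The projection $Z/\Gamma\to S$ is thus a continuous equivariant bijection, and by compactness a homeomorphism. Every class has fewer than $q$ reviewers, so $q\nmid|\Gamma|$. By Lemma 3.1, $Z$ has index at least $q+n-2$. This step does not require the affinities to be invariant under $\Gamma$.

*The assignment.* Let $U_{ij}=V_i(z_j)$. Let $\varphi_j$ be the distance from $x_j(s)$ to the union of the faces of $P(M)$ of dimension at most $c$. By Lemma 4.2, at most $q-1$ of the $\varphi_j$ are positive. Lemma 3.2, with $b=q-1$, gives a point $(s,z)$ with $\varphi=0$ and an injection $\pi$ sending each paper to a favorite slot.

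Take the bases $C_j$ for this $s$, and turn each into a panel $B_j$. In a held class, use the reviewer marked by $z_j$. In every other class of $C_j$, use any reviewer with remaining capacity. This is possible because $t$ belongs to at most $g_t$ of the bases.

Since $\varphi_j=0$, Lemma 4.1 shows that $z_j$ has at least $k-c$ entries equal to one. Hence $\mathbf 1_{B_j\setminus X_j}\le z_j\le\mathbf 1_{B_j}$ for some $X_j\subseteq B_j$ with $|X_j|\le c$. Give paper $i$ the panel $B_{\pi(i)}$. By (1), for every slot $j$,
$$v_i(B_{\pi(i)})\ge V_i(z_{\pi(i)})\ge V_i(z_j)\ge v_i(B_j\setminus X_j).\qquad\square$$

## 5. Nested Quotas

We now prove our main results by tightening the quotas until they define a class instance.

Suppose the reviewers support $N$ panels. Fix such a list, and create a *seat* for each appearance of a reviewer in it. The set $E$ of seats has size $Nk$. Transfer the quotas to the seats. Add a quota of one on each reviewer's seats and a quota of $k$ on $E$.

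The sets obeying these quotas form a laminar matroid $M$ whose ground set splits into $N$ bases. We value a set of seats by its set of reviewers. Any $n$ disjoint bases that are EF$c$ then give a complete EF$c$ assignment.

For $X\subseteq E$, write $\|X\|=\lceil|X|/N\rceil$. Call a laminar family $\mathcal L$ of nonempty subsets of $E$ *admissible* if:

- it contains $E$;
- its minimal members, called *atoms*, partition $E$ and have size at most $N$;
- every set $I$ with $|I\cap X|\le\|X\|$ for all $X\in\mathcal L$ is independent in $M$.

The family defining $M$, together with $E$ and all singletons, is admissible. This is because a set with quota $b$ has at most $Nb$ elements. Tightening quotas in this way is close to the packing and pruning steps of Cookson and Shah (2026).

Let $M_{\mathcal L}$ be the matroid with quotas $\|X\|$ for $X\in\mathcal L$. Order $E$ so that each member of $\mathcal L$ is an interval, and deal the elements cyclically into $N$ sets. Each set receives $\lfloor|X|/N\rfloor$ or $\lceil|X|/N\rceil$ elements of each member $X$. These sets are therefore disjoint bases of $M_{\mathcal L}$, which we call the *dealt bases*. In particular, $M_{\mathcal L}$ has rank $k$, and all its bases are bases of $M$.

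The elements of an atom are *parallel* in $M_{\mathcal L}$: a base contains at most one, and that one can be replaced by any other. Whenever we partition a matroid into classes of parallel elements, restricting it to one representative per class gives a matroid on the classes. Choosing any element from each class in one of its bases gives a base of the original matroid.

### 5.1 Small Panels

**Lemma 5.1.** *Some admissible family has fewer than $2k$ atoms of size at most $N/2$.*

*Proof.* Choose an admissible family with the fewest atoms and, subject to that, the fewest members. View it as a tree ordered by inclusion. It has three properties.

1. Every non-atom has size greater than $N$. Otherwise, we could delete all its descendants.
2. No two sibling atoms both have size at most $N/2$. Otherwise, we could merge them.
3. A non-atom child $Y$ of $X$ has $\|Y\|<\|X\|$. Otherwise, we could delete $Y$.

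We show by induction that a non-atom $X$ contains at most $2\|X\|-3$ non-atoms, counting itself. Let $Y_1,\dots,Y_d$ be its non-atom children. The case $d=0$ follows from property 1, and the case $d=1$ from property 3. For $d\ge2$, we have $\sum_l(\|Y_l\|-1)<|X|/N\le\|X\|$. The count is then at most
$$1+2(\|X\|-1)-d\le2\|X\|-3.$$
Thus there are fewer than $2k$ non-atoms. Each atom of size at most $N/2$ has a parent, and by property 2 these parents are distinct. $\square$

**Theorem 5.1.** *Consider nested quotas and monotone affinities. If the reviewers support $q$ panels for some prime $q\ge n+4k$, then a complete EF1 assignment exists.*

*Proof.* Apply Lemma 5.1 with $N=q$. Split each atom of size $q$ into two classes, and make every other atom one class. All classes have fewer than $q$ seats, so they are shared classes.

Atoms larger than $q/2$ contribute at most one class per $q/2$ seats, and hence at most $2k$ classes. Thus $|T|\le4k\le q-n$. Averaging the dealt bases gives a point $\bar x$ with $\bar x_t=g_t/q$. Theorem 4.1(a) applies with $c=1$. $\square$

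### 5.2 Panels of Any Size

When $k$ is large, we cannot keep the number of classes small. Instead, we make every class large, at the cost of a few panels.

**Lemma 5.2.** *Let $M$ be a laminar matroid with $N$ disjoint bases, and let $L$ be an integer with $1\le L\le N/2$. There is a matroid $M'$ on a subset of its elements such that:*

1. *every base of $M'$ is a base of $M$;*
2. *$M'$ has $N-L$ disjoint bases;*
3. *the ground set of $M'$ splits into sets of parallel elements, each of size at least $L$.*

*Proof.* We use induction on the rank. For rank zero, take the empty matroid. Otherwise, restrict $M$ to the union $E$ of the $N$ bases, and choose an admissible family $\mathcal L$ with the fewest atoms.

Define the *room* of a member $X$ to be $N\|X\|-|X|$. Let $W$ be an inclusion-minimal member with room less than $L$. One exists because $E$ has room zero.

We claim that every atom inside $W$ has size at least $L$. Suppose an atom $C\subseteq W$ is smaller. Since $|W|>N-L\ge L$, we have $C\ne W$. Let $X\subseteq W$ be the parent of $C$, and let $C'$ be another atom inside $X$.

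The members $Y$ with $C'\subseteq Y\subsetneq X$ form a chain and are disjoint from $C$. They all have room at least $L$, by the minimality of $W$. Replace each such $Y$ by $Y\cup C$, and delete $C$ from the family. The result is laminar, and $\|Y\cup C\|=\|Y\|$ for every changed member. The new quotas therefore imply the old ones. In particular, the new atom $C'\cup C$ has quota one, which enforces the quota of $C$. We have found an admissible family with fewer atoms, a contradiction.

Let $M_1$ be the restriction of $M_{\mathcal L}$ to $W$. The number of dealt bases with fewer than $\|W\|$ elements in $W$ equals the room of $W$. Hence $M_1$ has rank $\|W\|\ge1$ and at least $N-L$ disjoint bases.

The contraction $M_{\mathcal L}/W$ is laminar. To obtain it, remove the elements of $W$ and lower the quota of each member containing $W$ by $\|W\|$. It has $N$ disjoint bases, because $B\setminus W$ spans it for each dealt base $B$. It also has smaller rank, so induction supplies a matroid $M_2$ for it.

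Take $M'=M_1\oplus M_2$. A base of the restriction together with a base of the contraction is a base of $M_{\mathcal L}$, which gives property 1. Properties 2 and 3 hold for both summands and hence for their sum. $\square$

**Theorem 5.2.** *There is an absolute constant $K$ with the following property. For any panel size, nested quotas, and monotone affinities, if the reviewers support at least $n+Kn^{2/3}$ panels, then a complete EF1 assignment exists.*

*Proof.* Let $h=\lceil n^{1/3}\rceil$, $L=16h^2$, and $\Delta=8h$. By (F3), choose a prime $q$ with $n+2L\le q\le n+O(n^{2/3})$. Set
$$N=\lceil q+q/h\rceil+L=n+O(n^{2/3}).$$
For a large enough constant $K$, the reviewers support $N$ panels.

Apply Lemma 5.2 to the matroid on the seats. Split each set of parallel seats into classes with $L\le g_t<2L$. These are shared classes because $2L\le q$.

Averaging the $N-L$ disjoint bases gives a point $\bar x$ with $\bar x_t\le g_t/(N-L)$. Therefore
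$$g_t-q\bar x_t\ge g_t\Big(1-\frac1{1+1/h}\Big)\ge\frac{L}{2h}=\Delta.$$
Also,
$$\frac{4q}{q-n}=4+\frac{4n}{q-n}\le4+\frac h8\le\Delta.$$
Theorem 4.1(b) applies with $c=1$. $\square$

## 6. Beyond Nested Quotas

### 6.1 Arbitrary Matroids

For a general matroid rule, we make each reviewer a class and ask for a few extra reviews.

**Theorem 6.1.** *Consider a matroid rule and monotone affinities, and suppose the reviewers support $n$ panels. Let $u=\max_ru_r$.*

1. *A complete EF1 assignment exists after each capacity is raised by $O(\sqrt u+un^{-0.475})$, where the constant is absolute.*
2. *For any prime $q\ge n$, a complete EF2 assignment exists with capacities $\lceil qu_r/n\rceil+4$. For prime $n$, four extra papers per reviewer therefore suffice.*

*Proof.* Averaging the $n$ panels gives a point $\bar x$ with $\bar x_r\le u_r/n$. Make each reviewer a single class of capacity $\lceil qu_r/n\rceil+\Delta$. Part 2 is Theorem 4.1(b) with $c=2$ and $\Delta=4$.

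For part 1, use (F3) to choose a prime $q$ with
$$n/\sqrt u\le q-n\le n/\sqrt u+O(n^{0.525}).$$
Take $c=1$ and $\Delta=\lceil4q/(q-n)\rceil\le4\sqrt u+5$. The bound follows because $qu_r/n\le u_r+\sqrt u+O(un^{-0.475})$. $\square$

### 6.2 Swap-Connected Rules

Requiring a senior reviewer in addition to institution quotas need not give a matroid. It does give a swap-connected rule, as does any matroid rule combined with one lower bound on an additive score. Within $B\cup B'$, improving swaps lead from either panel to a base of maximum score. Such bases are joined by swaps that preserve the score.

**Theorem 6.2.** *Consider a swap-connected rule and monotone affinities. If the reviewers support $n+q-1$ panels for some prime $q\ge n$, then a complete EF1 assignment exists.*

*Proof.* Let $B_1,\dots,B_N$ be the supported panels, where $N=n+q-1$. A *shaving* of a panel $A$ is a vector in $[0,1]^R$ obtained from $\mathbf 1_A$ by lowering at most one entry.

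A swap can be performed continuously, by lowering the departing reviewer to zero and then raising the arriving one. Hence, for all $a,b\in[N]$, there is a path $\gamma_{ab}:[0,1]\to[0,1]^R$ from $\mathbf 1_{B_a}$ to $\mathbf 1_{B_b}$ through shavings of panels inside $B_a\cup B_b$.

For a probability vector $y$ on $[N]$, put $\hat y=y/\max_ay_a$. Define the menu
$$H(y)=\big\{\gamma_{ab}(\theta):\ a,b\in[N],\ \ \hat y_a\ge\tfrac12,\ \ 0\le\theta\le(2\hat y_a-1)\min\{1,2\hat y_b\}\big\}.$$
Each vector in $H(y)$ is a shaving of a panel inside $\bigcup_{a:y_a>0}B_a$. Let $W_i(y)$ be the maximum of $V_i$ on $H(y)$.

The function $W_i$ is continuous. For each $a$, the maximum over $b$ and $\theta$ is continuous on the closed set $\{\hat y_a\ge1/2\}$. This gives upper semicontinuity. If $\hat y_a=1/2$, then $a$ contributes only $\mathbf 1_{B_a}$, which is also contributed by any $a'$ with $\hat y_{a'}=1$. The maximum is thus always attained at an index with $\hat y_a>1/2$. This gives lower semicontinuity.

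Let $Z$ consist of the $q$-tuples $(y_j)$ of probability vectors with pairwise disjoint supports. This *deleted product* is a free $\mathbb Z_q$-complex and is $(N-q-1)$-connected (Bárány et al., 1981). By Lemma 3.1 with $\Gamma$ trivial, it has index at least $n-1$.

Apply Lemma 3.2 with $b=0$, $\varphi=0$, and $U_{ij}=W_i(y_j)$. Let $z_i$ maximize $V_i$ on $H(y_{\pi(i)})$, and give paper $i$ the corresponding panel $A_i$. The supports are disjoint, so no reviewer is used more often than in $B_1,\dots,B_N$. For any papers $i,i'$,
$$v_i(A_i)\ge V_i(z_i)=W_i(y_{\pi(i)})\ge W_i(y_{\pi(i')})\ge V_i(z_{i'}).$$
By (1), the last term is at least $v_i(A_{i'}\setminus\{r\})$ for some $r\in A_{i'}$. $\square$

**Proposition 6.1.** *For every $n\ge2$, there is a swap-connected instance with $k=2$ and identical additive affinities in which the reviewers support $2n-2$ panels but no complete assignment is EF1.*

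*Proof.* Take $2n-2$ senior reviewers, each with one student, and let all capacities be one. A panel is either two seniors or a senior with her own student. The senior–student pairs give $2n-2$ disjoint panels. Two distinct panels that intersect differ by one swap. Two disjoint panels are linked through a panel with one senior from each. The rule is therefore swap-connected.

Let the $a$th senior and her student each have affinity $3^a$. Since $2\cdot3^a<3^b$ for $a<b$, an EF1 assignment contains at most one senior–student panel. It therefore needs at least $2n-1$ seniors. $\square$

The worst-case requirement for swap-connected rules is thus exactly $2n-1$ panels for prime $n$. By (F3), it is $2n+O(n^{0.525})$ for every $n$.

## 7. Conclusion

Under common nested quotas, a vanishing fraction of spare capacity makes completeness compatible with EF1, even for non-additive affinities. Under swap-connected rules, capacity may have to double. Matroid rules lie between these cases, and we do not know whether $n+o(n)$ panels always suffice for them. We have also not settled EF1 with no spare capacity.

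Our proofs give neither a fast algorithm nor a welfare guarantee. They do not cover unequal demands, minimum reviewer loads, or conflicts of interest. Payan and Zick show that conflicts can rule out complete EF1 assignments altogether. The most useful next step would be a fast algorithm that completes an EF1 assignment under the conditions of Theorem 5.1.

## Appendix A. Missing Proofs

*Proof of Lemma 3.1.* We use Čech cohomology with coefficients in $\mathbb F_q$, together with the transfer theorem (Bredon, 1972, Theorem III.7.2). That theorem concerns a finite group $\Gamma$ of order prime to $q$ acting on a paracompact Hausdorff space $Y$, not necessarily freely. It states that $H^*(Y/\Gamma)\to H^*(Y)$ is an isomorphism onto the $\Gamma$-invariant classes. In particular, this map is injective.

The classifying space $B\mathbb Z_q$ has nonzero cohomology in every degree. Fix $0\ne\alpha\in H^D(B\mathbb Z_q)$. Since $S$ is free and $(D-1)$-connected, the classifying map $S/\mathbb Z_q\to B\mathbb Z_q$ is $D$-connected. It is therefore injective on $H^D$, and $\alpha$ has nonzero pullback to $S/\mathbb Z_q$.

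The action of $\mathbb Z_q$ on $Z$ is free, because $Z$ maps equivariantly to $S$. Also, $(Z/\mathbb Z_q)/\Gamma=S/\mathbb Z_q$. By the transfer theorem, $\alpha$ has nonzero pullback to $Z/\mathbb Z_q$.

Suppose $Z$ had an equivariant map to a free complex $X$ of dimension less than $D$. Classifying maps are unique up to homotopy, so this pullback would factor through $H^D(X/\mathbb Z_q)=0$. This is a contradiction. $\square$
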